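# Uniformly stable analogues of single-linkage clustering exist for paired hierarchies but not for pyramids or weak hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-linkage clustering returns every ultrametric unchanged, and it does not amplify perturbations of the data in the maximum norm. We ask which overlapping clustering models admit a method that returns the dissimilarities of the model unchanged and has a modulus of continuity independent of the number $n$ of objects. First, we prove that there is no such method for pyramids, totally balanced hypergraphs, weak hierarchies, or $k$-weak hierarchies with $k$ fixed. More strongly, if a method with $k$-weakly hierarchical output has such a modulus, then its worst error on Robinsonian data with values in $[1,2]$ is asymptotically at least $1/2$, which is the error of a constant output. No symmetry, monotonicity or computability is assumed. Second, for weak hierarchies and for methods that are also invariant under relabelling, we show that the best Lipschitz constant is of order $n$. This order is attained by an interval convexity computable in polynomial time. Third, we construct a method for paired hierarchies that returns their dissimilarities unchanged and is $13$-Lipschitz for every $n$.

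*Keywords:* Interval convexity, Single-link hierarchy, Weak hierarchy, Robinsonian dissimilarity, Stability, Ramsey theory

## 1. Introduction

A multilevel clustering method replaces an observed dissimilarity by one whose clusters have a prescribed structure. Besides hierarchies, the usual structures are, in increasing order of generality, paired hierarchies [3], pyramids [13], totally balanced hypergraphs [8], weak hierarchies [1, 12] and $k$-weak hierarchies [6]. Bertrand and Diatta [4, 5] place these models in the common framework of interval convexities. In [5], they use path-based dissimilarities to enlarge the Apresjan hierarchy, step by step, into the single-link hierarchy. They observe that the same construction is not monotone when it starts from the Bandelt and Dress weak hierarchy [5, Remark 8]. This raises the question of what can take the place of single linkage once clusters may overlap.

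Two properties of single linkage make the question precise. The method is *faithful*: data that already fit the model are returned unchanged. It is also *uniformly stable*: a small change of the input causes a small change of the output, however many objects there are. Both properties go back to the requirements of Jardine and Sibson [14]. Stability has since been studied for hierarchies by Carlsson and Mémoli [9], and for tree metrics by Moulton and Steel [17].

Less is known in the overlapping case. Jardine and Sibson give subdominant methods in which clusters of the same level share a bounded number of objects. Brucker [7] studies substitutes for the subdominant when it does not exist. Several optimal fitting problems are NP-hard [2], while Robinsonian dissimilarities can be fitted within a factor 16 in the maximum norm [10]. The closest impossibility results are those of Culbertson, Guralnik and Stiller [11], who exclude functorial projections onto cut metrics and tree metrics. Their argument relies on monotonicity. To our knowledge, it was not known whether stability alone excludes any of the models above.

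We decide the question for each of these models. Our results are:

- An impossibility theorem. For fixed $k$, a uniformly stable method with $k$-weakly hierarchical output cannot reproduce Robinsonian dissimilarities, even approximately (Theorem 7). This excludes every model between pyramids and $k$-weak hierarchies.
- The exact order of the instability of weak hierarchies. Among faithful methods invariant under relabelling, the best Lipschitz constant lies between $\lfloor (n-3)/6\rfloor$ and $2n-3$ (Theorem 11).
- A faithful $13$-Lipschitz method for paired hierarchies (Theorem 13).

The proof of the first result uses Ramsey's theorem to make an arbitrary map depend only on the order of certain labels. This device is due to others: see Naor and Stockmeyer [18] for local algorithms, and Kalton [15] for Lipschitz maps on interlacing graphs.

The paper is arranged as follows. Section 2 fixes the terminology. Section 3 builds a family of almost Robinsonian dissimilarities with many approximate symmetries, and Section 4 derives the impossibility theorem from it. Sections 5 and 6 treat weak hierarchies and paired hierarchies. Section 7 discusses the scope of the results.

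## 2. Background

Let $S$ be a finite set of $n\ge2$ objects. A *dissimilarity* on $S$ is a symmetric map $\delta:S\times S\to\mathbb R^+$ that vanishes on the diagonal. We write $\|\cdot\|$ for the maximum norm and $t_+$ for $\max\{t,0\}$. The threshold graph $\Gamma_\delta(t)$ joins distinct $x,y$ when $\delta(x,y)\le t$.

A *maximal linked set*, or *ML-set*, of $\delta$ is a maximal clique of some threshold graph [14]. Equivalently, it is a nonempty set $A$ such that $\operatorname{diam}_\delta(A\cup\{z\})>\operatorname{diam}_\delta A$ for all $z\notin A$. The value $\delta(x,y)$ is the least diameter of an ML-set containing $x$ and $y$.

Two sets *cross* if they meet and neither contains the other. We consider the following models. A collection of subsets of $S$ is:

- *hierarchical* if no two members cross;
- *paired* if each member crosses at most one other;
- *pyramidal* if its members are intervals of some linear order on $S$;
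- *$k$-weakly hierarchical*, for $k\ge2$, if the intersection of any $k+1$ members equals that of $k$ of them. For $k=2$ we say *weakly hierarchical*.

About totally balanced hypergraphs, we only use that they lie between pyramidal and weakly hierarchical collections.

A dissimilarity *fits* a model, and is given the same adjective, if its ML-sets form a collection of that model. The hierarchical dissimilarities are the ultrametrics. The pyramidal ones are the *Robinsonian* dissimilarities: for some linear order, $x<y<z$ implies $\delta(x,z)\ge\max\{\delta(x,y),\delta(y,z)\}$. Every threshold graph of $\delta$ is a threshold graph of all dissimilarities close enough to $\delta$. Hence the dissimilarities that fit one of these models form a closed set.

**Definition 1.** A *method* for a model assigns, to each dissimilarity $\delta$ on each finite set $S$, a dissimilarity $F(\delta)$ on $S$ that fits the model. A *modulus* is a nondecreasing function $\omega:\mathbb R^+\to\mathbb R^+$ with $\omega(t)\to0$ as $t\to0$. The method is:

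- *faithful* if $F(\delta)=\delta$ whenever $\delta$ fits the model;
- *uniformly stable* if $\|F(\delta)-F(\delta')\|\le\omega(\|\delta-\delta'\|)$ for a modulus $\omega$ that does not depend on $S$;
- *label-free* if it commutes with the permutations of $S$.

Single linkage returns the subdominant ultrametric. Its value at $(x,y)$ is the minimum, over all paths from $x$ to $y$, of the largest $\delta$-value along the path. It is therefore faithful, label-free and $1$-Lipschitz.

An *interval function* is a symmetric map $I:S\times S\to2^S$ with $x,y\in I(x,y)$. Its convexity $\operatorname{conv}(I)$ consists of the sets that contain $I(x,y)$ whenever they contain $x$ and $y$.

We use two classical theorems.

**Theorem 1** (Ramsey [19]). *For all positive integers $p,q,c$ there is an $N$ such that, whenever the $p$-subsets of $\{1,\dots,N\}$ are coloured with $c$ colours, some $q$-subset has all its $p$-subsets of one colour.*

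**Theorem 2** (Poincaré–Miranda, see [16]). *Let $f_1,\dots,f_m$ be continuous on $[0,T]^m$. If $f_i(\theta)\le0$ whenever $\theta_i=0$, and $f_i(\theta)\ge0$ whenever $\theta_i=T$, then the $f_i$ have a common zero.*

The next facts are standard (cf. [1, 6]). We include their short proofs.

**Proposition 3.**

(i) *A collection fails to be $k$-weakly hierarchical if and only if there are members $A_0,\dots,A_k$ and objects $x_0,\dots,x_k$ such that $x_a\in A_l\iff a\ne l$.*

(ii) *A dissimilarity $\rho$ is not $k$-weakly hierarchical if there are objects $x_0,\dots,x_k,w_0,\dots,w_k$ such that*
$$\rho(w_l,x_l)>\operatorname{diam}_\rho\big(\{w_l\}\cup\{x_a:a\ne l\}\big)\qquad(0\le l\le k).\tag{1}$$

(iii) *Let $\mathscr C$ be a weakly hierarchical collection containing $S$, and let $f:\mathscr C\to\mathbb R^+$. The dissimilarity induced by $(\mathscr C,f)$, defined for $x\neq y$ by $\rho(x,y)=\min\{f(A):x,y\in A\in\mathscr C\}$, is weakly hierarchical.*

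PROOF. (i). Omitting $A_l$ changes the intersection exactly when some object lies in every set but $A_l$.

(ii). Extend the set in (1) to an ML-set $A_l$ of the same diameter. Then $x_l\notin A_l$, and (i) applies.

(iii). We claim that every clique $X$ of $\Gamma_\rho(t)$ with $|X|\ge2$ lies in some $A\in\mathscr C$ with $f(A)\le t$. This is clear for $|X|=2$. Otherwise take distinct $x_0,x_1,x_2\in X$ and, by induction, such sets $A_l\supseteq X\setminus\{x_l\}$. By (i), some $A_l$ contains $x_l$, which proves the claim. As $A$ is itself a clique, every ML-set of $\rho$ is a singleton or a member of $\mathscr C$. Singletons cannot occur in (i). □

**Remark 1.** Pyramids and weak hierarchies are often required to be closed under nonempty intersections and strictly indexed. For continuous methods, asking for faithfulness only on such data changes nothing. Indeed, close the ML-sets of $\delta$ under nonempty intersections, add the singletons, and index $A$ by $\operatorname{diam}_\delta A+\eta(|A|-1)$. The induced dissimilarity tends to $\delta$ as $\eta\to0$.

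## 3. Almost Robinsonian dissimilarities with many approximate symmetries

The idea is the following. A ruler that counts only whole units is invariant under every increasing bijection of the line that commutes with $x\mapsto x+1$. Copies of this ruler can be shifted against each other by whole units, but there is no invariant way to interleave them at a fractional shift. We build a finite, approximately invariant version of the ruler, and then let its copies slide continuously.

In this section and the next, we fix $k\ge2$, $\alpha\in[0,1/2)$ and a modulus $\omega$. We denote by $\mathcal U(S)$ the set of dissimilarities whose values on pairs of distinct objects lie in $[1,2]$. All of them are metrics.

**Notation 2.** Put $\beta=(1-2\alpha)/4$ and $\lambda=3/2-\beta$. Choose an integer $T\ge2$ such that $s=2/(T-1)$ satisfies $s+\omega(s)\le\beta$. Put
$$m=(k+1)^T+1,\qquad \varepsilon=\frac{\beta}{2mT},$$
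and choose an integer $K\geq1$ with $\omega(1/K)\le\varepsilon/2$. Choose rational numbers
$$1>y_0>c_0>y_1>c_1>\dots>y_k>c_k>0,$$
and let $Y=\{c_l:0\le l\le k\}\cup\{y_a+j:0\le a\le k,\ 0\le j\le T\}$, where $j$ is an integer.

The difference $y_a-c_l$ lies in $(0,1)$ if $a\le l$, and in $(-1,0)$ otherwise. Hence, for $0\le a,l\le k$, there is an increasing bijection $g_{al}$ of $\mathbb R$ such that
$$g_{al}(x+1)=g_{al}(x)+1,\qquad g_{al}(c_l)=c_0,\qquad g_{al}(y_a)=\begin{cases}y_0&\text{if }a\le l,\\ y_0-1&\text{if }a>l.\end{cases}\tag{2}$$
We take $g_{al}$ affine between consecutive points of $\{c_l,y_a\}+\mathbb Z$. Let $G$ be the finite set formed by these maps and their inverses. It contains the identity $g_{00}$. Each $g\in G$ preserves the relation $|x-y|\ge1$. Its affine pieces have rational coefficients, so it maps irrationals to irrationals.

**Definition 3.** Fix an irrational $\xi\in(c_0,y_0)$, and define an increasing sequence of finite sets of irrationals by
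$$Z_0=\{\xi,\xi+1,\dots,\xi+2T-1\},\qquad Z_{r+1}=\bigcup_{g\in G}g(Z_r).$$
For a finite $Z\subset\mathbb R$ and $x\le y$, let $\nu_Z(x,y)=\nu_Z(y,x)$ be the largest size of a subset of $Z\cap(x,y]$ whose points are pairwise at distance at least $1$. Let $\varphi$ equal $1$ on $[0,T+1]$, equal $2$ on $[2T,\infty)$, and be affine in between. We set
$$D(x,y)=\frac1K\sum_{r=1}^K\varphi\big(\nu_{Z_r}(x,y)\big)\in[1,2].$$

**Proposition 4.** *For all real $x,y,z$ and all $g\in G$, the following hold.*

(i) *If $x\le y\le z$, then $D(x,z)\ge\max\{D(x,y),D(y,z)\}$.*

(ii) $|D(x+1,y)-D(x,y)|\le s/2$.

(iii) *$D(x,y)=1$ if $|x-y|\le T+1$, and $D(c_0,y_0+2T)=2$.*

(iv) $|D(gx,gy)-D(x,y)|\le1/K$.

PROOF. (i). The count $\nu_Z$ increases with the interval.

(ii). The two intervals concerned have symmetric difference $(x,x+1]$, which contains at most one counted point. The function $\varphi$ is $s/2$-Lipschitz.

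(iii). A half-open interval of length at most $T+1$ contains at most $T+1$ counted points. The interval $(c_0,y_0+2T]$ contains $Z_0$.

(iv). We have $\nu_{Z_r}(gx,gy)=\nu_{g^{-1}Z_r}(x,y)$ and $Z_{r-1}\subseteq g^{-1}Z_r\subseteq Z_{r+1}$. Writing $d_r=\varphi(\nu_{Z_r}(x,y))$, we obtain
$$\frac1K\sum_{r=0}^{K-1}d_r\le D(gx,gy)\le\frac1K\sum_{r=2}^{K+1}d_r.$$
Both bounds are within $1/K$ of $D(x,y)$, since $d_r\in[1,2]$. □

**Definition 4.** A *placement* is a map $\psi:S\to\{0,\dots,m\}\times\mathbb R$. If $\psi(v)=(i,x)$, we call $i$ the *type* and $x$ the *position* of $v$. For $g\in G$, the placement $g\psi$ is obtained by applying $g$ to all positions.

Let $\theta\in\Theta=[0,T]^m$ and put $\theta_0=0$. For distinct objects $v,v'$ placed at $(i,x)$ and $(i',x')$, we set
$$\delta_\psi^\theta(v,v')=\int_0^1D\big(x+\lfloor\theta_i+t\rfloor,\ x'+\lfloor\theta_{i'}+t\rfloor\big)\,dt.\tag{3}$$
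For $t<1$, the shifts in (3) lie in $\{0,\dots,T\}$. Accordingly, let $P=\{z-j:z\in Z_K,\ j=0,\dots,T\}$. This is a finite set of irrationals. The *rank* of a position $x$ is $|P\cap(-\infty,x]|$.

**Proposition 5.** *For every placement $\psi$, all $\theta,\theta'\in\Theta$ and all $g\in G$, the following hold.*

(i) *$\delta^\theta_\psi$ belongs to $\mathcal U(S)$ and is within $s$ of a Robinsonian member of $\mathcal U(S)$.*

(ii) $\|\delta_\psi^\theta-\delta_\psi^{\theta'}\|\le s\|\theta-\theta'\|$.

(iii) $\|\delta_{g\psi}^\theta-\delta_\psi^\theta\|\le1/K$.

(iv) *$\delta^\theta_\psi$ depends on $\psi$ only through the types and the ranks of the positions.*

PROOF. (i). The integrand of (3) at $t=0$ defines a Robinsonian dissimilarity: order the objects by $x+\lfloor\theta_i\rfloor$ and use Proposition 4(i). For other $t$, each shift changes by at most $1$, and Proposition 4(ii) applies.

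(ii). Use Proposition 4(ii) and the identity $\int_0^1|\lfloor a+t\rfloor-\lfloor b+t\rfloor|\,dt=|a-b|$.

(iii). The map $g$ commutes with integer shifts, so Proposition 4(iv) applies.

(iv). The rank of $x$ determines which $z\in Z_K$ satisfy $z\le x+j$, for each $j\in\{0,\dots,T\}$. □

## 4. From pyramids to $k$-weak hierarchies: an impossibility theorem

We consider maps $F$ from $\mathcal U(S)$ to the dissimilarities on $S$, and the following two conditions.

(S) $\|F(\delta)-F(\delta')\|\le\omega(\|\delta-\delta'\|)$ for all $\delta,\delta'\in\mathcal U(S)$.

(R) $\|F(\delta)-\delta\|\le\alpha$ for all Robinsonian $\delta\in\mathcal U(S)$.

Under these conditions, Proposition 5(i) gives
$$\|F(\delta_\psi^\theta)-\delta_\psi^\theta\|\le\omega(s)+\alpha+s\le\tfrac12-\beta.\tag{4}$$
Thus an input value $1$ yields an output value at most $\lambda$, and an input value $2$ yields an output value at least $\lambda+2\beta$.

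A method may use the names of the objects, and the number of objects of each rank, to break the approximate symmetries of its input. The next proposition shows that it fails to do so for some placement.

**Proposition 6.** *There is an $n_0$, depending only on $k,\alpha,\omega$, with the following property. Let $|S|\ge n_0$ and let $F$ satisfy (S) and (R). Then there is a placement $\psi$, and for each $(i,y)\in\{0,\dots,m\}\times Y$ an object $[i,y]$ placed at $(i,y)$, such that $\rho^\theta=F(\delta_\psi^\theta)$ satisfies*
$$\big|\rho^\theta([0,x],[i,y])-\rho^\theta([0,gx],[i,gy])\big|\le\varepsilon\tag{5}$$
*for all $\theta\in\Theta$, $1\le i\le m$, $g\in G$, and distinct $x,y\in Y$ with $gx,gy\in Y$.*

PROOF. Let $p=|P|$ and $Q=Y\cup\bigcup_{g\in G}g^{-1}P$. Let $\mathcal F$ be the set of functions $f:\Theta\to[0,3]$ such that $|f(\theta)-f(\theta')|\le\omega(s\|\theta-\theta'\|)$. By the Arzelà–Ascoli theorem, $\mathcal F$ can be partitioned into finitely many classes, say $c$, each of uniform diameter at most $\varepsilon/2$. Let $N$ be given by Theorem 1 for $(p+2)$-subsets, $c^{m(p+2)(p+1)}$ colours and a homogeneous set of size $|Q|$. Put $n_0=(m+1)N$.

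Identify a subset of $S$ with $\{0,\dots,m\}\times\{1,\dots,N\}$. The object $(i,u)$ has type $i$ and *label* $u$. Give type $0$ and label $1$ to all remaining objects. For a $p$-subset $A$ of $\{1,\dots,N\}$, place each object of label $u$ at a position of rank $|A\cap\{1,\dots,u\}|$. By Proposition 5(iv), this defines a dissimilarity $\delta_A^\theta$.

Let $U=\{u_1<\dots<u_{p+2}\}$ be a set of labels. For distinct $a,b\in\{1,\dots,p+2\}$ and $1\le i\le m$, the function
$$\theta\mapsto F\big(\delta^\theta_{U\setminus\{u_a,u_b\}}\big)\big((0,u_a),(i,u_b)\big)$$
belongs to $\mathcal F$, by (4), (S) and Proposition 5(ii). Colour $U$ by the list of the classes of these functions. Theorem 1 yields an increasing injection $\iota:Q\to\{1,\dots,N\}$ whose image is homogeneous.

For a label $u$, let $\pi(u)$ be the largest $q\in Q$ with $\iota(q)\le u$, or $\min Q-1$ if there is none. Let $\psi$ give the position $\pi(u)$ to the objects of label $u$, and put $[i,y]=(i,\iota(y))$. For $g\in G$, we have
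$$|P\cap(-\infty,g\pi(u)]|=|g^{-1}P\cap(-\infty,\pi(u)]|=|\iota(g^{-1}P)\cap\{1,\dots,u\}|.$$
Therefore $\delta^\theta_{g\psi}=\delta^\theta_{\iota(g^{-1}P)}$, and in particular $\delta_\psi^\theta=\delta^\theta_{\iota(P)}$.

Now let $x,y,g,i$ be as in the statement, and put
$$\sigma=F\big(\delta^\theta_{\iota(g^{-1}P)}\big)([0,x],[i,y]).$$
By (S) and Proposition 5(iii), $\sigma$ is within $\omega(1/K)\le\varepsilon/2$ of $\rho^\theta([0,x],[i,y])$.

The points of $Y$ are rational, so both $g^{-1}P\cup\{x,y\}$ and $P\cup\{gx,gy\}$ are $(p+2)$-subsets of $Q$. The map $g$ is an increasing bijection from the first onto the second, so $x,y$ occupy the same places in the first as $gx,gy$ do in the second. By homogeneity, $\sigma$ is within $\varepsilon/2$ of $\rho^\theta([0,gx],[i,gy])$. This proves (5). □

**Theorem 7.** *For every $k\ge2$, every $\alpha\in[0,1/2)$ and every modulus $\omega$, there is an $n_0$ such that the following holds. If $|S|\ge n_0$ and $F$ satisfies (S) and (R), then $F(\delta)$ fails to be $k$-weakly hierarchical for some $\delta\in\mathcal U(S)$.*

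PROOF. Take $n_0$ and $\rho^\theta$ from Proposition 6, and suppose that every $\rho^\theta$ is $k$-weakly hierarchical. For $1\le i\le m$ and $0\le j\le T$, define
$$h_i(j)=\rho^\theta([0,c_0],[i,y_0+j]),\qquad H_i(j)=\max\{\lambda,h_i(0),\dots,h_i(j)\}.$$
These are continuous functions of $\theta$.

*Step 1: the values $H_i(T)$ can be spread out.* By (3), (4) and Proposition 4(iii):

- $h_i(0)\le\lambda$ for all $\theta$, so that $H_i(0)=\lambda$;
- if $\theta_i=0$, then $h_i(j)\le\lambda$ for all $j$, so that $H_i(T)=\lambda$;
- if $\theta_i=T$, then $H_i(T)\ge h_i(T)\ge\lambda+2\beta$.

Theorem 2 therefore provides a $\theta$ such that
$$H_i(T)=\lambda+2\beta i/m\qquad(1\le i\le m).\tag{6}$$
We fix this $\theta$ and write $\rho=\rho^\theta$.

*Step 2: few values can be reached in one move.* Let $1\le j\le T$ and $v\ge\lambda$. We claim that the set
$$\{h_i(j):\ h_i(j-1)\le v\ \text{ and }\ h_i(j)>v+2\varepsilon\}$$
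is covered by $k$ closed intervals of length $2\varepsilon$. Otherwise, covering it greedily from the left produces indices $i_0,\dots,i_k$ with $h_{i_a}(j-1)\le v$, such that each term of the sequence
$$v,\ h_{i_0}(j),\ h_{i_1}(j),\ \dots,\ h_{i_k}(j)$$
exceeds the previous one by more than $2\varepsilon$.

Put $x_a=[i_a,y_a+j]$ and $w_l=[0,c_l]$. Apply (5) with $g=g_{al}$. By (2), the value $\rho(w_l,x_a)$ is within $\varepsilon$ of $h_{i_a}(j)$ if $a\le l$, and within $\varepsilon$ of $h_{i_a}(j-1)$ if $a>l$. Consequently,
$$\rho(w_l,x_l)>\rho(w_l,x_a)\ \text{ for all }a\ne l,\qquad\text{and}\qquad \rho(w_l,x_l)>v\ge\lambda.$$
In (3), the shifted positions of two objects $x_a,x_{a'}$ differ by less than $T+1$. Hence $\rho(x_a,x_{a'})\le\lambda$, by Proposition 4(iii) and (4). Thus (1) holds for every $l$, and $\rho$ is not $k$-weakly hierarchical. This contradiction proves the claim.

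*Step 3: counting.* We show by induction on $j$ that $\{H_i(j):1\le i\le m\}$ is covered by at most $(k+1)^j$ closed intervals of length at most $2j\varepsilon$. For $j=0$, the interval $\{\lambda\}$ suffices.

Let $[v',v]$ be an interval of the cover for $j-1$, and consider the indices $i$ with $H_i(j-1)\in[v',v]$. If there are any, then $v\ge\lambda$, and they satisfy $h_i(j-1)\le v$. When $h_i(j)\le v+2\varepsilon$, we have $H_i(j)\in[v',v+2\varepsilon]$. For the other indices, $H_i(j)=h_i(j)$, and Step 2 covers these values with $k$ intervals of length $2\varepsilon$. This completes the induction.

Since $m>(k+1)^T$, two of the values $H_i(T)$ differ by at most $2T\varepsilon=\beta/m$. This contradicts (6). □

The bound $1/2$ on $\alpha$ cannot be improved: the map that returns the value $3/2$ on all pairs of distinct objects has ultrametric output, and satisfies (S) and (R) with $\alpha=1/2$.

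**Corollary 8.** *Consider a model that contains all pyramidal collections and whose collections are all $k$-weakly hierarchical, for some fixed $k$. It has no faithful and uniformly stable method, even for metric data. This applies to pyramids, totally balanced hypergraphs, weak hierarchies and $k$-weak hierarchies.*

PROOF. Such a method would contradict Theorem 7 with $\alpha=0$. □

## 5. An interval convexity of optimal order for weak hierarchies

For fixed $n$, faithful Lipschitz methods do exist. We now determine the order of their constant for weak hierarchies, in the label-free case.

**Definition 5.** Given $\delta$, put
$$e(z;x,y)=\max_{w\in S}\big(\delta(w,z)-\operatorname{diam}_\delta\{w,x,y\}\big),$$
$$\gamma(\delta)=\max_{x,y,z\in S}\min\{e(x;y,z),\,e(y;x,z),\,e(z;x,y)\}.$$
Taking $x=y=z$ shows that $\gamma(\delta)\ge0$. Since $e(x;x,y)\le0$, the formula $I_\delta(x,y)=\{z:e(z;x,y)\le\gamma(\delta)\}$ defines an interval function. For $x\ne y$, we set
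$$F_W(\delta)(x,y)=\min_{\{x,y\}\subseteq A\subseteq S}\big(\operatorname{diam}_\delta A+\gamma(\delta)\,|S\setminus A|\big).\tag{7}$$

**Proposition 9.** *The convexity $\operatorname{conv}(I_\delta)$ is weakly hierarchical, and the minimum in (7) is attained on it. The map $F_W$ is a faithful, label-free and $(2n-3)$-Lipschitz method for weak hierarchies. It can be computed in time $O(n^5)$.*

PROOF. By the definition of $\gamma=\gamma(\delta)$, among any three objects one lies in the interval of the other two. So $\operatorname{conv}(I_\delta)$ is weakly hierarchical, by Proposition 3(i). This is the criterion $(\mathrm W_2)$ of [4].

Let $A$ be a minimizer in (7) of largest size. Suppose that $z\in I_\delta(u,v)\setminus A$ with $u,v\in A$. Then $\delta(w,z)\le\operatorname{diam}_\delta A+\gamma$ for all $w\in A$, so $A\cup\{z\}$ is a larger minimizer. Hence $A$ is convex. By Proposition 3(iii), $F_W(\delta)$ is weakly hierarchical.

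If $\delta$ is weakly hierarchical, then $\gamma=0$ by Proposition 3(ii), and (7) returns $\delta$. The method is clearly label-free. Diameters are $1$-Lipschitz in $\delta$, and $\gamma$ is $2$-Lipschitz. So (7) has Lipschitz constant at most $1+2(n-2)$.

Finally, $I_\delta$ is computed in time $O(n^4)$. Each nonempty convex set is the hull of at most two objects, since one of any three generators is redundant. There are $O(n^2)$ such hulls, and each is computed in time $O(n^3)$. □

**Remark 2.** In (7), replace $\gamma(\delta)$ by twice the distance from $\delta$ to a nearest Robinsonian dissimilarity $R$. A largest minimizer $A$ then satisfies $\operatorname{diam}_\delta(A\cup\{z\})>\operatorname{diam}_\delta A+2\|\delta-R\|$ for all $z\notin A$. It is thus an ML-set of $R$, hence an interval of an order compatible with $R$. This gives a faithful $(2n-3)$-Lipschitz method for pyramids.

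The lower bound comes from a polygon together with its centre.

**Proposition 10.** *Let $n\ge9$ and $\ell=2\lfloor(n-3)/6\rfloor$. There are dissimilarities $\delta,\rho_0$ on $S$, with $\rho_0$ weakly hierarchical and $\|\delta-\rho_0\|\le1$, such that every weakly hierarchical $\rho$ invariant under the symmetries of $\delta$ satisfies $\|\rho-\rho_0\|\ge\ell/2$.*

PROOF. Let $r=\lfloor(n-1)/2\rfloor$, so that $3\ell<2r$. Let $S$ consist of the cycle $\mathbb Z/2r\mathbb Z$ and of a set $O$ of one or two centres. Define $(\mathscr C,f)$ by the following members and values:

- each edge $\{i,i+1\}$, with value $0$;
- each set $O\cup J$, where $J$ is an arc with even endpoints and of length $d\in\{0,2,\dots,\ell\}$, with value $\ell+d$;
- the set $S$, with value $2\ell$.

Suppose that three objects and three members are as in Proposition 3(i). If the three objects lie on the cycle, then the three arcs cover it, which contradicts $3\ell<2r$. If one object is a centre, then the other two form an edge. But an arc with even endpoints that contains the odd end of an edge also contains its even end, which is again a contradiction. So $\mathscr C$ and its induced dissimilarity $\rho_0$ are weakly hierarchical.

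Let $\delta$ equal $0$ on the edges, $\ell+1$ on the pairs involving a centre, and $\ell+1+\min\{d,\ell\}$ on the pairs at cyclic distance $d\ge2$. Extending an arc to even endpoints adds at most $2$ to its length. Therefore $\|\delta-\rho_0\|\le1$. All reflections of the cycle are symmetries of $\delta$.

Suppose that $\rho$ is invariant and $\|\rho-\rho_0\|<\ell/2$. Take $o\in O$. Since $\rho_0(o,0)=\ell$ and $\rho_0(0,r)=2\ell$, we have $\rho(o,0)<\rho(0,r)$. So some ML-set of $\rho$ contains $o$ and $0$ but not $r$. For some edge $\{i,i'\}$, this set contains $o,i$ but not $i'$. The reflection that exchanges $i$ and $i'$ yields an ML-set containing $o,i'$ but not $i$. Finally, $\rho(i,i')<\ell/2<\rho(o,i)$, so some ML-set contains $i,i'$ but not $o$. By Proposition 3(i), $\rho$ is not weakly hierarchical. □

**Theorem 11.** *Let $L_n$ be the infimum of the Lipschitz constants, on $n\geq 9$ objects, of the faithful label-free methods for weak hierarchies. Then*
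$$\lfloor(n-3)/6\rfloor\le L_n\le2n-3.$$

PROOF. The upper bound is Proposition 9. For the lower bound, take $\delta,\rho_0$ from Proposition 10. The output $F(\delta)$ is invariant under the symmetries of $\delta$, and $F(\rho_0)=\rho_0$. Hence $\|F(\delta)-F(\rho_0)\|\ge\ell/2$, while $\|\delta-\rho_0\|\le1$. □

## 6. A uniformly stable method for paired hierarchies

A *triple* is a sequence $\tau=(A,B,C)$ of pairwise disjoint nonempty subsets of $S$. Its *sides* are $A\cup B$ and $B\cup C$, and its union is denoted by $N_\tau$. Any two crossing sets are the sides of a triple, which is unique up to reversal.

**Proposition 12.** *Let $R$ be a paired dissimilarity, and suppose that the sides of $\tau=(A,B,C)$ are ML-sets of $R$. Then every other ML-set meeting $N_\tau$ either contains $N_\tau$ or lies in one of $A,B,C$. Consequently:*

(i) *$R=\operatorname{diam}_R(A\cup B)$ on $A\times B$, and $R=\operatorname{diam}_R(B\cup C)$ on $B\times C$;*

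(ii) *$R\ge\operatorname{diam}_RN_\tau$ on $A\times C$ and on $N_\tau\times(S\setminus N_\tau)$;*

(iii) *no other pair of crossing ML-sets has union $N_\tau$.*

PROOF. Another ML-set crosses neither side. If it contains one side, then it meets the other without lying in it, and so contains both. Otherwise, for each side, it lies in that side or misses it. This proves the first assertion. Items (i) and (ii) follow because $R(x,y)$ is the least diameter of an ML-set containing $x,y$. Item (iii) holds because two sets, each inside one of $A,B,C$, cannot cover $N_\tau$. □

**Definition 6.** Given $\delta$, let $\eta$ be its distance to the set of paired dissimilarities. For a triple $\tau$, let $b(\tau)$ be the larger $\delta$-diameter of its sides. Let $t(\tau)$ be the minimum of $\delta$ on $(A\times C)\cup(N_\tau\times(S\setminus N_\tau))$, and put $\sigma(\tau)=t(\tau)-b(\tau)$.

For $x\ne y$, let $\delta'(x,y)$ be the minimum of $\delta(x,y)+2\eta$ and of all the numbers
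$$\operatorname{diam}_\delta X+(4\eta-\sigma(\tau))_+,\tag{8}$$
where $\tau$ is a triple and $X$ is a side of $\tau$ containing $x,y$. Let $u$ be the subdominant ultrametric of $\delta'$. With the convention $\max\varnothing=0$, we set
$$F_P(\delta)(x,y)=u(x,y)+\max\big\{(\sigma(\tau)-4\eta)_+:\ \tau=(A,B,C),\ x\in A,\ y\in C\big\}.$$

**Theorem 13.** *The map $F_P$ is a faithful, label-free and $13$-Lipschitz method for paired hierarchies.*

PROOF. The map is clearly label-free. As functions of $\delta$, the quantities $\eta$ and $\sigma(\tau)$ are $1$- and $2$-Lipschitz. So $\delta'$ and $u$ are $7$-Lipschitz, and the second term of $F_P$ is $6$-Lipschitz.

Let $R$ be a paired dissimilarity with $\|\delta-R\|=\eta$. If $\sigma(\tau)>2\eta$, then the same quantity computed for $R$ is positive, so the sides of $\tau$ are ML-sets of $R$. We call $\tau$ *strong* if $\sigma(\tau)>4\eta$.

*Values on a strong triple.* Let $\tau=(A,B,C)$ be strong, and put $d_1=\operatorname{diam}_\delta(A\cup B)$ and $d_2=\operatorname{diam}_\delta(B\cup C)$. By (8), $\delta'\le d_1$ on $A\cup B$. Let $(x,y)\in A\times B$. Proposition 12(i) gives $\delta(x,y)+2\eta\ge d_1$. A term (8) coming from a triple with $\sigma\le2\eta$ is at least $\delta(x,y)+2\eta$. In any other term, $X$ is an ML-set of $R$ containing $x,y$, so $X\supseteq A\cup B$. Therefore $\delta'(x,y)=d_1$.

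Likewise $\delta'\le d_2$ on $B\cup C$, with equality on $B\times C$. Moreover, $\delta'\ge\delta\ge t(\tau)>b(\tau)$ on $A\times C$ and on $N_\tau\times(S\setminus N_\tau)$. Considering the edge by which a path leaves $A$, $C$ or $N_\tau$, we obtain:

- $u=d_1$ on $A\times B$, and $u=d_2$ on $B\times C$;
- $u=b(\tau)$ on $A\times C$;
- $u\ge t(\tau)$ on $N_\tau\times(S\setminus N_\tau)$.

It follows that an ML-set of $u$ meeting $N_\tau$ lies in one of $A,B,C$, is a side of $\tau$, or contains $N_\tau$.

*The output is paired.* Let $\rho=F_P(\delta)\geq u$, and let $M$ be a component of $\Gamma_u(t)$. Suppose that $M$ is not a clique of $\Gamma_\rho(t)$. Then $M$ contains a pair of $A\times C$ for a strong $\tau$ with $b(\tau)\le t<t(\tau)-4\eta$. Hence $M=N_\tau$, and no pair of $A\times C$ is an edge of $\Gamma_\rho(t)$. By Proposition 12(iii), $\tau$ is unique up to reversal. So the maximal cliques inside $M$ are the two sides of $\tau$.

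Thus each ML-set of $\rho$ is an ML-set of $u$ or a side of a strong triple. Two ML-sets of $u$ never cross. An ML-set of $u$ crosses a side of a strong triple only if it is the other side. Sides of strong triples are ML-sets of $R$, so among them each crosses only its partner. Therefore $\rho$ is paired.

*Faithfulness.* Let $\delta$ be paired, so that $\eta=0$ and $\delta'=\delta=R$. For a strong $\tau$, we have $u+\sigma(\tau)=t(\tau)\le\delta$ on $A\times C$. Hence $u\le\rho\le\delta$.

Suppose that $t=u(x,y)<\delta(x,y)$. The component of $\Gamma_\delta(t)$ containing $x,y$ is not a clique. Distinct maximal cliques that meet must cross, so this component has exactly two maximal cliques. They are the sides of a triple $\tau$ with $(x,y)\in A\times C$. By Proposition 12(ii), $t(\tau)\ge\operatorname{diam}_\delta N_\tau>b(\tau)$. Thus $\tau$ is strong, and $\rho(x,y)\ge t(\tau)\ge\delta(x,y)$. We conclude that $\rho=\delta$. □

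Combining single linkage, Theorem 13 and Corollary 8, we obtain the following classification.

**Corollary 14.** *Among hierarchies, paired hierarchies, pyramids, totally balanced hypergraphs and $k$-weak hierarchies with $k\ge2$ fixed, exactly the first two models admit a faithful and uniformly stable method.*

## 7. Discussion

The models of the interval convexity framework share one axiomatic description, but they differ sharply in how they can be fitted to data. Faithfulness and uniform stability survive when each cluster crosses at most one other, even if the overlaps are large. They become incompatible once all pyramids are allowed, and permitting $k$-weakly hierarchical output does not help. In particular, no modification of the constructions of [5] can give weak hierarchies a method with both properties of single linkage.

**Remark 3** (Seriation). An algorithm that fits Robinsonian dissimilarities within a constant factor of the optimum, such as that of [10], is faithful. By Theorem 7, no such algorithm is uniformly stable, whatever its running time.

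**Remark 4** (Approximation by weak hierarchies). Proposition 10 does not use continuity. It shows that every label-free method for weak hierarchies has, on some input, an error at least $\lfloor(n-3)/6\rfloor-1$ times the optimum in the maximum norm. The method $F_W$ is within a factor $2n-4$ of the optimum. Indeed, $\delta\le F_W(\delta)\le\delta+(n-2)\gamma(\delta)$, and $\gamma(\delta)$ is at most twice the optimal error.

**Remark 5** (Limits of the results). The number $n_0$ in Theorem 7 comes from Ramsey's theorem, so the theorem gives no useful rate for data of practical size. The linear lower bound of Theorem 11 applies at all sizes $n\geq9$, but only to weak hierarchies and label-free methods. We make no claim about the cost of computing $F_P$.

We leave the following questions open.

1. How fast does the best Lipschitz constant of a faithful method for pyramids grow? It tends to infinity by Theorem 7, and it is at most $2n-3$ by Remark 2.
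2. Does a polynomial lower bound hold for weak hierarchies without the label-free assumption?
3. For fixed $q\ge2$, is there a faithful and uniformly stable method for the collections in which each cluster crosses at most $q$ others?
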